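\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Pure Differentially Private Aggregation in the Shuffled Model\\ with $(\log n)^{o(1)}$ Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning and private analytics rest on one primitive: adding numbers held by many users without exposing any of them. In the shuffled model, a constant number of anonymous messages per user gives the accuracy of a trusted curator, provided that privacy may fail with small probability. For \emph{pure} differential privacy, which allows no failure, the best published protocols use $O(\eps^{-1}\log^3 n)$ messages per user to add $n$ real numbers and $O(\eps^{-1}\log n)$ to add $n$ bits.

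We show that $2^{O(\sqrt{\log\log n})}\log(2/\eps)$ messages suffice for real numbers, with the mean squared error of the Laplace mechanism up to a factor $1+o(1)$. We also show that an analyzer that adds up its messages, as in the earlier protocols, needs $\Omega(\sqrt{\log n})$ messages however long they are. Our analyzer decodes a nested random code instead. The code can be read under normal traffic, but it saturates and hides its contents on the rare transcripts that would otherwise expose a user.
\end{abstract}

\section{Introduction}

We study private summation in the \emph{shuffled model}~\cite{bittau,cheu,erlingsson}. Each of $n$ users holds a number $x_i\in[0,1]$ and turns it into a multiset of messages, using a randomized \emph{encoder} that is the same for all users. A \emph{shuffler} hides who sent what, so the \emph{analyzer} sees only the union of these multisets. From this \emph{transcript} it must estimate $\sum_i x_i$. The protocol is $(\eps,\delta)$-differentially private if the transcript is, and it is \emph{pure} if $\delta=0$.

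Ghazi, Pagh and Velingker~\cite{gpv} showed that error and communication can both be polylogarithmic in $n$. They closed with two questions: how many messages are needed, and can the protocol be made pure? Much is now known about each question separately. For $\delta=1/\mathrm{poly}(n)$, a constant number of messages gives error $O(1/\eps)$~\cite{bbgn20,gmpv}. Pure protocols with error independent of $n$ also exist~\cite{ggk,cy,gkm}, but they use at least logarithmically many messages, even for bits.

This paper takes up the two questions together. The difficulty is that a pure protocol must protect the users on \emph{every} transcript, including those in which the randomness of all $n$ users has come out as badly as possible.

\subsection{Our Results}

We show that pure privacy needs fewer messages than any power of $\log n$.

\begin{theorem}\label{thm:dp}
For all sufficiently large $n$ and all $\eps\in(0,1]$, there is an $(\eps,0)$-differentially private protocol in the shuffled model that sums $n$ numbers in $[0,1]$ with mean squared error at most $(2+o(1))/\eps^2$. Each user always sends
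\[2^{O(\sqrt{\log\log n})}\cdot\log(2/\eps)\]
messages, of $(\log n)^{1+o(1)}$ bits each.
\end{theorem}

Here $o(1)$ refers to $n\to\infty$, uniformly in $\eps$. A trusted curator using the Laplace mechanism has mean squared error $2/\eps^2$. Theorem~\ref{thm:dp} follows from a protocol that adds no noise to the sum. A \emph{swap} is a change to the inputs of two users that preserves their sum.

\begin{theorem}\label{thm:swap}
For all sufficiently large $n$ there is an integer $Q\in[n^3,n^4]$ such that the following holds for every $\eta\in[n^{-2},1]$. There is a protocol in the shuffled model for inputs in $\Z_Q$ that is $(\eta,0)$-differentially private under swaps, and that outputs the sum modulo $Q$ with probability at least $1-n^{-3}$ on every input. Each user sends $2^{O(\sqrt{\log\log n})}\log(2/\eta)$ messages of $(\log n)^{1+o(1)}$ bits.
\end{theorem}

Taking $\eta=\eps/n$ gives pure privacy under arbitrary sum-preserving changes, the notion considered in~\cite{gpv}, with $(\log n)^{1+o(1)}$ messages when $\eps\geq 1/n$.

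The analyzers in~\cite{gpv,bbgn20,gmpv,ggk,gkm} are \emph{additive}: they attach a number to each message and add these numbers, possibly modulo some $Q$ (Definition~\ref{def:additive}). No protocol of this kind can achieve Theorem~\ref{thm:dp}.

\begin{theorem}\label{thm:lower}
Fix $c>0$ and let $\eps\le 1$. In any $(\eps,0)$-differentially private protocol for summing bits that is additive with error $n^{1/2-c}$, a user sends $\Omega(\sqrt{\log n})$ messages in the worst case, whatever their length.
\end{theorem}

Our upper bounds are existence results. They use random tables of quasi-polynomial size, the constants are very large, and we do not give an efficient implementation. We also do not prove that the number of messages is optimal for general analyzers.

\subsection{Discussion of Related Work}

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|c|}
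\hline
\bf Reference & \bf Inputs & \bf Messages per user & \bf Message size & \bf Error & \bf Pure\\
\hline\hline
\cite{gpv} & reals & $\log\frac{n}{\eps\delta}$ & $\log\frac n\delta$ & $\frac1\eps\sqrt{\log\frac1\delta}$ & no\\
\cite{bbgn20,gmpv} & reals & $1+\frac{\log(1/\delta)}{\log n}$ & $\log n$ & $1/\eps$ & no\\
\hline
\cite{ggk} & bits & $\eps^{-1}\log n$ & $1$ & $\tilde O(\eps^{-3/2})$ & yes\\
\cite{ggk} & reals & $O_\eps(\log^3 n)$ & $\log\log n$ & $\tilde O(\eps^{-3/2})$ & yes\\
\cite{gkm} & bits & $\eps^{-1}\log n$ (expected) & $1$ & $1/\eps$ & yes\\
\cite{gkm} & reals & $\eps^{-1}\log^3 n$ (expected) & $\log\log n$ & $1/\eps$ & yes\\
\hline
\emph{This paper} & reals & $2^{O(\sqrt{\log\log n})}\log\frac2\eps$ & $(\log n)^{1+o(1)}$ & $1/\eps$ & yes\\
\hline
\end{tabular}
\caption{Aggregation in the shuffled model for $\eps\le1$. Sizes are in bits and constant factors are omitted.}
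\label{fig:comparison}
\end{figure}

\paragraph{Aggregation with Approximate Privacy.}
Splitting each input into random additive shares and shuffling the shares goes back to Ishai et al.~\cite{ikos}. This is the ``invisibility cloak'' of~\cite{gpv}, and its analysis was sharpened in~\cite{bbgn20,gmpv}. With zero-sum cover messages, the expected number of messages can be lowered to $1+o(1)$~\cite{gkmps}. Bitansky et al.~\cite{begi} showed that every function can be computed in the shuffled model with statistical security. All these guarantees allow a small probability of failure.

\paragraph{Aggregation with Pure Privacy.}
A pure protocol with one message per user is no better than a local protocol~\cite{bc}, so its error is $\Omega(\sqrt n)$. Ghazi et al.~\cite{ggk} gave the first pure protocols with constant error. They also proved that $\Omega(\sqrt{\log n})$ \emph{bits} per user are necessary, which places no restriction on the number of messages when these have $\log n$ bits. Cheu and Yan~\cite{cy} reached error $O(1/\eps)$ with polynomially many messages. Ghazi, Kumar and Manurangsi~\cite{gkm} reached it with the expected costs in Figure~\ref{fig:comparison}, and asked whether $O(\eps^{-1}\log n)$ messages suffice in the worst case. Theorem~\ref{thm:dp} gives far fewer, although our messages are longer than theirs.

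\paragraph{Sources of the Techniques.}
We use the reduction to two users from~\cite{gpv}, a counting step in the style of the privacy blanket~\cite{bbgn19}, and distributed noise as in~\cite{gx,bbgn20}. That a random code is readable at low rate and uninformative at high rate is the principle of wiretap coding and soft covering~\cite{wyner,cuff}. Codebooks shared by anonymous senders appear in random-access coding~\cite{polyanskiy}. We boost a second moment bound by concentration as Frieze~\cite{frieze} did, and we use pseudorandom majorants in the spirit of Green~\cite{green}. Theorem~\ref{thm:lower} builds on the moment generating function argument of~\cite{ggk}. The new idea is to use saturation of a code to protect atypical transcripts.

\subsection{Saturating Cloak Protocol}\label{sec:protocol}

We describe a \emph{base protocol} for sums modulo a prime $q$. The parameters are fixed in Section~\ref{sec:prelim}.

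\paragraph{Symbols and Pools.}
Each additive share is represented by a \emph{symbol} $\sigma=(d_0,\dots,d_t)\in\Sigma$, whose digit $d_j$ has $L_j$ possible values. The digit $d_0$ is a polynomial of degree less than $2p$ over $\Z_q$, and $d_1\in\Z_q$. The string $(d_2,\dots,d_t)$ is identified with an element of $\Z_q$ by a fixed injection. The \emph{value} of $\sigma$ is
\[\varphi(\sigma)=d_1+d_0(d_2,\dots,d_t)\in\Z_q .\]
Every value is taken by the same number of symbols. For $1\le j\le t$, a \emph{pool of level $j$} is the set of all symbols with a given prefix $(d_0,\dots,d_{j-1})$.

\paragraph{Codebooks.}
Take a rooted tree with $M$ leaves. The leaves have level $0$, the root has level $t$, and a node of level $j\ge1$ has $b_j$ children. A symbol will be encoded as a vector $y\in[k]^M$ that puts a \emph{tag} on each leaf. The restriction $y_u$ of $y$ to the leaves below a node $u$ is a \emph{block} at $u$.

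For each node $u$ of level $j$ and each prefix $(d_0,\dots,d_j)$, form a codebook $C(u,d_0,\dots,d_j)$ by including every possible block at $u$ independently with probability $1/B_j$. The codebooks are chosen once and are public. Put
\[
f_u(y_u,\sigma)=\gamma+(1-\gamma)B_j\,\mathbf 1[y_u\in C(u,d_0,\dots,d_j)],\qquad
W_\sigma(y)=\prod_u f_u(y_u,\sigma),
\]
and let $Z_\sigma$ be the average of $W_\sigma(y)$ over $y\in[k]^M$.

\paragraph{Encoder.} On input $v\in\Z_q$:
\begin{enumerate}
\item Draw an \emph{input list} of $r$ uniform symbols, conditioned on their values summing to $v$. Independently draw a \emph{cover list} of $3r$ uniform symbols, conditioned on their values summing to $0$.
\item Encode each of these $4r$ symbols $\sigma$ independently.
\begin{itemize}
\item With probability $1-\gamma$ use a \emph{clean} encoding. Draw $y$ with probability $W_\sigma(y)/(Z_\sigma k^M)$ and send the $M$ messages $(\ell,y_\ell)$, one for each leaf $\ell$.
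\item With probability $\gamma$ send \emph{junk}. Draw $M$ uniform messages from $[M]\times[k]$, and send $M$ samples taken from these with replacement.
\end{itemize}
\end{enumerate}

\paragraph{Analyzer.}
\begin{enumerate}
\item For each message $(\ell,y)$, find the unique $d_0$ with $y\in C(\ell,d_0)$, and assign the prefix $(d_0)$ to it.
\item For $j=1,\dots,t$, each node $u$ of level $j$ and each prefix $(d_0,\dots,d_{j-1})$, collect the blocks at the children of $u$ that have this prefix. Find the unique way to assemble them into blocks at $u$, each labeled by a digit $d_j$ and lying in $C(u,d_0,\dots,d_j)$.
\item The blocks at the root now carry whole symbols. Output the sum of their values. If any search has no solution or several, output $0$.
\end{enumerate}

\paragraph{Privacy Intuition.}
Shuffled shares protect the users when their values are well spread. They fail when, for instance, all shares lie in a short interval. In our protocol, concentrated values force many symbols into a few pools. The codebooks of level $j$ can be decoded at the normal load of a pool. At a much higher load the blocks can be assembled in many ways, and the transcript says almost nothing about the digits $d_j,\dots,d_t$. For someone who sees only the transcript, the values are then spread out again.

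One hidden digit is not enough. A long digit can be used to concentrate the values without overloading any pool, and a short digit cannot undo a heavy concentration. We therefore use digits whose lengths shrink by a factor $2^t$ from level to level, so that each digit repairs the concentration allowed by the one before. This needs $2^{t^2}\approx\log n$, and the tree has $2^{O(t)}$ leaves. Junk deals with transcripts in which messages repeat.

\section{Analysis}

\paragraph{Overview.}
Section~\ref{sec:common} shows that normal transcripts can be decoded, that overloaded pools hide their digits, and that spread symbols have nearly uniform sums. Section~\ref{sec:sum} deduces that, given any transcript, the cover lists contain every pair of inputs about equally often. Exchanging the lists of two users with part of a cover list then gives Theorem~\ref{thm:swap}. Section~\ref{sec:single} adds noise to obtain Theorem~\ref{thm:dp}.

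\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Differential Privacy.}
A protocol is $(\eps,0)$-differentially private under a class of changes if every such change to the inputs multiplies the probability of every set of transcripts by at most $e^\eps$. If no class is named, we mean changes to one user's input.

\paragraph{Notation and Parameters.}
We write $\log$ for the binary logarithm and assume throughout that $n$ is sufficiently large. Let
\[t=\lceil\sqrt{\log\log n}\,\rceil+1,\qquad p=2^{t+3},\qquad \lambda=\lceil\log n\rceil^2,\qquad\gamma=n^{-10},\]
and let $q$ be any prime in $[n^{1/(50p)},2n^{1/(50p)}]$. We often use that $2^{O(t)}=(\log n)^{o(1)}$, while $2^{2^t}$ exceeds every fixed power of $\lambda$. In particular $\log q=(\log n)^{1-o(1)}$ and $q=n^{o(1)}$. The digit ranges are
\[L_0=q^{2p},\quad L_1=q,\quad \log L_j=\max\{2^t,\lceil 2^{-t(j-1)}\log q\rceil\}\ \ (2\le j<t),\quad L_t=2^{64t}.\]
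Since $2^{t(t-1)}\ge\log n$, we have $\log L_{t-1}=2^t$. It follows that
\begin{equation}\label{eq:L}
L_j\le L_{j-1}\le L_j^{2^t}\ \ (2\le j\le t),\qquad L_2\cdots L_t\le q,\qquad |\Sigma|\le n^{0.1}.
\end{equation}
The tree has $b_t=2^t$ and $b_j=8$ for $j<t$. So $M=2^{O(t)}$ and there are at most $2M$ nodes. Finally, set
\[K=L_t^4,\quad r=K^3,\quad k=n^{40M},\quad a_j=\frac{4rn}{L_0\cdots L_{j-1}},\quad B_0=n^{10},\quad B_j=L_j(4a_j)^{b_j-1}.\]
Here $a_j$ is the average load of a pool of level $j$, and $n^{0.9}\le a_j\le n/4$. Thus $B_j\le n^{b_j}$ for $j\geq1$, and
\begin{equation}\label{eq:W}
n^{-20M}\le W_\sigma(y)\le n^{12M}.
\end{equation}

\paragraph{Talagrand's Inequality.}
We use the convex distance inequality~\cite{talagrand} in the following form. Let $A,A'$ be events in a finite product probability space. Suppose that for each $\xi\in A'$ there is a nonnegative vector $g$ with $\|g\|_2\le1$ such that $\sum_{i:\xi_i\ne\xi'_i}g_i\ge\tau$ for all $\xi'\in A$. Then $\Pr[A]\Pr[A']\le e^{-\tau^2/4}$.

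\subsection{Common Lemmas}\label{sec:common}

\begin{lemma}[Decoding]\label{lem:decode}
With probability $1-o(1)$ over the codebooks, both of the following hold.
\begin{enumerate}
\item[(a)] $|Z_\sigma-1|\le n^{-2}$ for every $\sigma$.
\item[(b)] On independent uniform inputs, the analyzer errs with probability at most $n^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $W_\sigma(y)$ has mean $1$, and $W_\sigma(y)$ and $W_\sigma(y')$ are independent unless $y$ and $y'$ agree at some leaf. By \eqref{eq:W}, the variance of $Z_\sigma$ is at most $Mn^{12M}/k$. Chebyshev's inequality and a union bound give (a).

Assume (a). Some symbol is sent as junk with probability at most $4rn\gamma$. Two clean encodings share a message with probability at most $(4rn)^2\cdot 2Mn^{12M}/k$. For each of the $4r$ list positions, the symbols of the $n$ users are independent and uniform. So by the Chernoff bound, the probability that for some $j$ a pool of level $j$ receives more than $2a_j$ symbols is $e^{-\Omega(n^{0.9})}$. These three events have total probability $o(n^{-5})$, and we exclude them.

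Fix the symbols $\sigma_i$. Relative to independent codebooks and uniform vectors $y^i$, the true joint distribution has density $\prod_iW_{\sigma_i}(y^i)/Z_{\sigma_i}$. Under (a) this is at most $2\prod_iW_{\sigma_i}(y^i)$. Fix vectors $y^i$ that share no message. Weighting the codebooks by $\prod_iW_{\sigma_i}(y^i)$ gives a probability distribution in which all memberships are still independent. Each true block lies in its own codebook with probability at least $1-\gamma$, and every other membership keeps its probability $1/B_j$. It suffices to bound the error in this distribution.

Except with probability $O(rnM(\gamma+L_0/B_0))$, all true blocks lie in their codebooks and the first step of the analyzer succeeds. Consider a node of level $j\ge1$ and a pool of level $j$ that holds $N\le2a_j$ symbols. A false solution reassembles the child blocks of some $s\ge1$ symbols into $s$ labeled blocks, none of which is a true block with its true label. The expected number of false solutions is therefore at most
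\[\sum_{s=1}^{N}\binom Ns(s!)^{b_j-1}\Big(\frac{L_j}{B_j}\Big)^s
\le\sum_{s=1}^N\Big(\frac{s}{4a_j}\Big)^{6s}
\le (4a_j)^{-6}\sum_{s\ge1}s^6\,2^{-6(s-1)}\le n^{-5.4}.\]
There are at most $2M|\Sigma|$ choices of a node and a pool. So the probability that (a) holds and the analyzer errs is at most $n^{-5}$. Markov's inequality over the codebooks gives (b).
\end{proof}

We next consider a single node under high load. Let $u$ have level $j\ge1$, and let $\sigma_1,\dots,\sigma_N$ lie in one pool of level $j$. Suppose that we are given $N$ distinct blocks at each child of $u$. An \emph{assembly} distributes the blocks at each child bijectively among the indices $1,\dots,N$, and so produces blocks $w_1,\dots,w_N$ at $u$. Define
\begin{equation}\label{eq:F}
F=\E\prod_{i=1}^Nf_u(w_i,\sigma_i),
\end{equation}
where the expectation is over a uniform assembly.

\begin{lemma}[Saturation]\label{lem:saturate}
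With probability $1-o(1)$ over the codebooks, $|\ln F|\le N/\lambda$ for all such nodes, symbols and blocks with $N\ge L_ja_j$.
\end{lemma}

\begin{proof}
For a given $N$ there are at most $2M(|\Sigma|k^M)^N\le e^{\lambda N}$ choices. So it suffices to show that each one fails with probability at most $3e^{-\lambda^3N/20}$. Write $b=b_j$ and $B=B_j$, and let
\[D=\frac{(N/e)^{b-1}}{B}\ \ge\ \frac{(L_j/(4e))^{b-1}}{L_j}\ \ge\ L_j^{b/2}\ \ge\ 2^{2^t}\ \ge\ \lambda^{12}.\]

\emph{Upper tail.} A uniform assembly produces $s$ given blocks with probability at most $((N-s)!/N!)^{b-1}\le(e/N)^{s(b-1)}$. Hence, if $X$ counts the blocks that it produces from a fixed set $U$, summing over the subsets of $U$ gives $\E B^X\le(1+1/D)^{|U|}$.

Write $F^h$ as an expectation over $h$ independent assemblies. Bound a factor by $B$ whenever its block occurred in an earlier assembly. Over the codebooks, the other factors are independent with mean $1$. Therefore
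\begin{equation}\label{eq:moment}
\E F=1,\qquad \E F^h\le\prod_{i=0}^{h-1}(1+1/D)^{iN}\le\exp\Big(\binom h2\frac ND\Big).
\end{equation}
Markov's inequality with $h=\lambda^4$ gives $\Pr[F>e^{N/\lambda}]\le e^{-\lambda^3N/2}$.

\emph{Lower tail for sparser codebooks.} Let $J=\lambda^7$ and define $B'$ by $(1-1/B')^J=1-1/B$, so that $B\le B'\le JB$. Define $F'$ like $F$, with $B'$ in place of $B$ both in the inclusion probability and in $f_u$. Consider the events
\[A'=\{F'\ge\tfrac12\},\qquad A=\{F'<\theta\},\quad\text{where }\theta=\tfrac12e^{-N/(2\lambda)}.\]
The proof of \eqref{eq:moment} gives $\E F'=1$ and $\E F'^2\le e^{N/\lambda^5}$. By the Paley--Zygmund inequality, $\Pr[A']\ge\frac14e^{-N/\lambda^5}$.

The quantity $F'$ is a function of independent membership bits $\xi(w,d)$, one for each block $w$ and each value $d$ of the digit $d_j$. Fix $\xi\in A'$, and draw an assembly with probability proportional to its contribution to $F'(\xi)$. Let $g(w,d)$ be the probability that it gives the block $w$ to a symbol with digit $d$. Then $g\le1$ and $\sum g=N$, so $\|g\|_2\le\sqrt N$. Each factor lies in $[\gamma,B']$, and $\ln(B'/\gamma)\le\lambda$. By Jensen's inequality, for every $\xi'$,
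\[\ln\frac{F'(\xi')}{F'(\xi)}\ge-\lambda\sum_{\xi(w,d)\ne\xi'(w,d)}g(w,d).\]
For $\xi'\in A$ the sum is thus at least $N/(2\lambda^2)$. Talagrand's inequality with $\tau=\sqrt N/(2\lambda^2)$, together with $N\ge n^{0.9}$, yields
\[\Pr[A]\le4\exp\Big(\frac N{\lambda^5}-\frac N{16\lambda^4}\Big)\le\exp\Big(-\frac N{20\lambda^4}\Big).\]

\emph{Lower tail.} Generate each codebook as the union of $J$ independent sparser ones. This gives independent copies $F'_1,\dots,F'_J$ of $F'$. Given the unions, the $i$th sparser family keeps each codeword independently with probability $B/B'$. The blocks of an assembly are distinct, so the conditional expectation of $F'_i$ is $F$. If $F<\theta/(2J)$, then by Markov's inequality all $F'_i$ are below $\theta$ with conditional probability at least $1/2$. Hence
\[\Pr[F<\theta/(2J)]\le2\Pr[A]^J\le2e^{-\lambda^3N/20}.\]
Since $\theta/(2J)\ge e^{-N/\lambda}$, this completes the proof.
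\end{proof}

From now on we fix codebooks that satisfy Lemmas~\ref{lem:decode} and~\ref{lem:saturate}. For a set $S$ of messages \emph{without repetitions}, let $\Lambda_S(\sigma_1,\dots,\sigma_N)$ be the probability that independent clean encodings of $\sigma_1,\dots,\sigma_N$ have union $S$. It depends only on the histogram of the symbols. It is positive if $S$ has $N$ messages at every leaf, and zero otherwise.

\begin{lemma}[Erasure]\label{lem:erase}
\begin{enumerate}
\item[(a)] Changing one symbol changes $\Lambda_S$ by a factor of at most $e^\lambda$.
\item[(b)] Let $P$ be a pool of level $j$ and let $N\ge L_j^2a_j$. Replacing $N$ of the symbols, all in $P$, by any $N$ symbols of $P$ changes $\Lambda_S$ by a factor of at most $e^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:W} and Lemma~\ref{lem:decode}(a).

For (b), condition on the encodings of the symbols that are not replaced. We may thus assume that there are no such symbols and that $S$ has $N$ tags at each leaf. Distribute the tags at each leaf among the $N$ indices by independent uniform bijections, obtaining vectors $y^1,\dots,y^N$. Then
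\[\Lambda_S(\sigma_1,\dots,\sigma_N)=\frac{(N!)^M}{k^{MN}\prod_iZ_{\sigma_i}}\ \E\prod_u\prod_if_u(y^i_u,\sigma_i).\]
We delete from this product the nodes of level at least $j$, one at a time, from the root downwards.

Let $u$ be the next node to be deleted, and let $j'$ be its level. For each pool $P'\subseteq P$ of level $j'$ and each child of $u$, permute the blocks at that child uniformly and independently among the indices with $\sigma_i\in P'$. This preserves the distribution of $(y^1,\dots,y^N)$. It also leaves the product over $i$ unchanged for every remaining node other than $u$. Indeed, the ancestors of $u$ have been deleted, and the factors of its descendants depend only on digits that are constant on $P'$.

Averaging over these permutations replaces the factors of $u$ by one quantity of the form \eqref{eq:F} for each $P'$. Suppose that $P'$ holds $N'$ symbols. If $N'\ge L_{j'}a_{j'}$, then $|\ln F|\le N'/\lambda$ by Lemma~\ref{lem:saturate}. Otherwise call $P'$ \emph{light} and use the trivial bound $|\ln F|\le\lambda N'$. For $j'=j$ there is no light pool. For $j'>j$ we have $j<t$, and the light pools together hold at most
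\[(a_j/a_{j'})L_{j'}a_{j'}\le L_ja_j\le N/L_j\le N/\lambda^2\]
symbols. So each deletion changes the expectation by a factor of at most $e^{2N/\lambda}$.

After at most $2M$ deletions, the remaining factors depend only on the prefix that defines $P$. Two lists of $N$ symbols of $P$ therefore have likelihood ratio at most $e^{8MN/\lambda}\big(\frac{1+n^{-2}}{1-n^{-2}}\big)^N\le e^N$.
\end{proof}

The next definition describes the distributions that are left once overloaded pools have been evened out.

\begin{definition}\label{def:spread}
A probability distribution $z$ on $\Sigma$ is \emph{spread} if, pointwise,
\[z\le\omega:=\frac{32L_t^3}{|\Sigma|}+4^{t+1}(\nu_1+\dots+\nu_t).\]
Here each $\nu_j$ is nonnegative, has total mass at most $1$ and is constant on pools of level $j$, and $\nu_j\le L_{j-1}^4/|\Sigma|$ for $j\ge2$.
\end{definition}

\begin{lemma}[Mixing]\label{lem:mix}
Let $z$ be spread. The values of $r$ or more independent symbols drawn from $z$ sum to any given element of $\Z_q$ with probability between $0.99/q$ and $1.01/q$.
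\end{lemma}

\begin{proof}
For a function $\nu$ on $\Sigma$ and $\theta\in\Z_q$, let $\hat\nu(\theta)=\sum_\sigma\nu(\sigma)e^{2\pi\ii\theta\varphi(\sigma)/q}$. By Fourier inversion, it suffices to show that $\sum_{\theta\ne0}|\hat z(\theta)|^r\le0.01$.

We first study $\omega$. Let $\theta\ne0$. Summing over $d_1$ shows that the constant term and $\nu_1$ contribute nothing to $\hat\omega(\theta)$. Let $j\ge2$, and for a pool $P$ of level $j$ let $X_P$ be the average of $e^{2\pi\ii\theta\varphi/q}$ over $P$. A uniform polynomial $d_0$ takes $2p$-wise independent uniform values, and $q>2p$. So the average of $|X_P|^{2p}$ over $P$ is the probability that two uniform $p$-tuples from a pool agree as multisets. This is at most $p!/|P|^p\le(p/L_j)^p$. By \eqref{eq:L} we have $L_{j-1}^4\le L_j^{p/2}$. Jensen's inequality now gives
\[|\hat\nu_j(\theta)|^{2p}\le\sum_P\nu_j(P)|X_P|^{2p}\le L_j^{p/2}(p/L_j)^p,\]
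so $|\hat\nu_j(\theta)|\le\sqrt p\,L_j^{-1/4}\le L_j^{-1/5}$. Parseval's identity gives $\sum_\theta|\hat\nu_j(\theta)|^2\le L_j^{p/2}$. Hence
\[\sum_{\theta\ne0}|\hat\nu_j(\theta)|^{4p}\le L_j^{p/2-(4p-2)/5}\le L_j^{-p/4}.\]
By the triangle inequality, the $\ell_{4p}$ norm of $\hat\omega$ on the nonzero frequencies is at most $t\,4^{t+1}L_t^{-1/16}\le1/4$. Also $\hat\omega(0)\le K$.

The sum $\sum_\theta|\hat z(\theta)|^{4p}$ is a polynomial with nonnegative coefficients in the entries of $z$. Since $0\le z\le\omega$, we get
\begin{equation}\label{eq:majorant}
\sum_\theta|\hat z(\theta)|^{4p}\le K^{4p}+1.
\end{equation}

Next fix $\theta\ne0$, write $\hat z(\theta)=(1-\beta)e^{\ii\vartheta}$ with $\beta\in[0,1]$, and put $X=2\pi\theta\varphi(\sigma)/q-\vartheta$. For $h=4K<q$, consider the Fej\'er kernel
\[G=h^{-2}\sum_{0\le s,s'<h}\cos((s-s')X)\ge0.\]
Since $1-\cos(sX)\le s^2(1-\cos X)$ for integers $s$,
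\[1-h^2\beta\le\sum_\sigma z(\sigma)G\le\sum_\sigma\omega(\sigma)G\le\frac Kh+\frac14=\frac12 .\]
Thus $\beta\ge1/(32K^2)$. Combining this with \eqref{eq:majorant} and $r=K^3$,
\[\sum_{\theta\ne0}|\hat z(\theta)|^r\le(K^{4p}+1)\exp\Big(-\frac{r-4p}{32K^2}\Big)\le0.01.\qedhere\]
\end{proof}

\subsection{Analysis of Privacy under Sum-Preserving Changes}\label{sec:sum}

We analyze the messages that come from the input lists of two users, with inputs $v=(v_1,v_2)$, and from $n'$ cover lists, where $n/10\le n'\le n$. These lists form a sequence $\boldsymbol\sigma$ of $N=(3n'+2)r$ symbols. Write $P_v$ for its distribution and $\E_v$ for the expectation. For a set $S$ of messages without repetitions, with $N_1=|S|/M$ an integer in $[0,N]$, define
\[\Psi_S(\boldsymbol\sigma)=\sum_{I\subseteq[N],\ |I|=N_1}\Lambda_S(\boldsymbol\sigma_I).\]
The first lemma reduces all transcripts to these functions.

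\begin{lemma}\label{lem:repeat}
For every multiset $S_0$ of messages there are constants $c_S\ge0$ such that, for all $\boldsymbol\sigma$,
\[0.99\Pr[S_0\mid\boldsymbol\sigma]\le\sum_Sc_S\Psi_S(\boldsymbol\sigma)\le\Pr[S_0\mid\boldsymbol\sigma].\]
\end{lemma}

\begin{proof}
An \emph{outcome} specifies, for each symbol, its multiset of messages and whether it is clean. Call an outcome \emph{bad} if two clean encodings share a message. Junk does not depend on the symbol. So, if we group outcomes by the set $S$ of clean messages, the probability of producing $S_0$ by an outcome that is not bad has the form $\sum_Sc_S\Psi_S$.

Given a bad outcome, take the first pair of clean encodings that share a message. Turn both into junk, and divide their $2M$ messages so that the two equal messages go to the same symbol. A clean encoding takes any given value with probability at most $2n^{12M}k^{-M}$. Junk equals a given multiset of size $M$ with at most $s$ distinct elements with probability at least $M^{-M}(Mk)^{-s}$. So the probability of the outcome is multiplied by at least
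\[\frac{\gamma^2M^{-2M}(Mk)^{-(2M-1)}}{4n^{24M}k^{-2M}}\ge k\,n^{-29M}=n^{11M}.\]
The transcript is unchanged, and each outcome arises in this way from at most $N^24^M\le n^M$ bad outcomes. Bad outcomes therefore account for at most a fraction $n^{-10M}$ of $\Pr[S_0\mid\boldsymbol\sigma]$.
\end{proof}

Fix $S$ with $\Psi_S\neq0$. In a term of $\Psi_S$, give color $1$ to the positions in $I$ and color $2$ to the rest. A colored sequence has a histogram $H=(H_1,H_2)$ on $\Sigma\times\{1,2\}$. Call the sequence and its histogram \emph{admissible} if exactly $N_1$ positions have color~$1$. Then $\E_v\Psi_S$ is the sum of the \emph{weights} $P_v(\boldsymbol\sigma)\Lambda_S(H_1)$ of all admissible sequences.

For a positive distribution $z$ on $\Sigma\times\{1,2\}$, write $z^H=\prod_{\sigma,c}z(\sigma,c)^{H_c(\sigma)}$. Let $P^z_v$ be the distribution of $N$ independent samples from $z$, conditioned on every list having its prescribed sum. The lists remain independent under $P_v^z$. Since $P_v$ is uniform on its support, there is a constant $C_z$ such that the weight of every admissible sequence equals
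\begin{equation}\label{eq:tilt}
C_z\cdot(\text{its probability under }P_v^z)\cdot\Lambda_S(H_1)\,z^{-H}.
\end{equation}

The following lemma is the main step. It compares an arbitrary histogram with the typical histograms of a spread distribution.

\begin{lemma}[Flattening]\label{lem:flatten}
For every admissible $H$ there are a real histogram $H^*\geq0$, with the same total in each color, and a distribution $z\ge n^{-2}$ on $\Sigma\times\{1,2\}$ such that:
\begin{enumerate}
\item[(a)] the marginal of $z$ on $\Sigma$ is spread;
\item[(b)] the expected histogram under $P_v^z$ is within $\ell_1$ distance $4|\Sigma|+4r$ of $H^*$;
\item[(c)] $\Lambda_S(H_1)z^{-H}\le e^{n^{0.7}}\Lambda_S(H_1')z^{-H'}$ for every admissible $H'$ with $\|H'-H^*\|_1\le2n^{0.6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction of $H^*$.} We use a stopping rule of Calder\'on--Zygmund type. Let $h=\lceil N/|\Sigma|\rceil$, and let $A_j$ be the operator that averages a function over each pool of level $j$. Define integer-valued functions on $\Sigma$ by
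\[T_0=h,\qquad R_j=\max\{H_1-T_j,0\},\qquad T_j=4\big(T_{j-1}+\lceil A_jR_{j-1}\rceil\big).\]
For $j\ge1$, the threshold $T_j$ is constant on pools of level $j$. Since $H_1\le T_{j-1}+R_{j-1}$, we have
\begin{equation}\label{eq:avg}
A_jH_1\le T_j/4.
\end{equation}
Going through $j=1,\dots,t$, call a pool $P$ of level $j$ \emph{active} if it is not inside a larger active pool and its total excess $R_j(P)$ is at least $L_j^2a_j$. Active pools are disjoint.

On each active pool of level $j$, distribute the excess evenly by setting $H_1^*=H_1-R_j+A_jR_j$. Elsewhere set $H_1^*=H_1$. To obtain $H_2^*$, cut $H_2$ at height $4h$ and distribute the excess evenly over $\Sigma$. Then $H_2^*\le5h$.

\emph{A majorant.} Let $\nu_j$ equal $A_jR_{j-1}/N$ on the pools of level $j$ that are not strictly inside an active pool, and $0$ on the others. Its mass is at most $1$. For $j\ge2$, a pool on which $\nu_j\neq0$ lies in a pool of level $j-1$ on which $R_{j-1}$ has total less than $L_{j-1}^2a_{j-1}=L_{j-1}^3a_j$. Since $4rn\le14N$, it follows that $\nu_j\le14L_{j-1}^3/|\Sigma|\le L_{j-1}^4/|\Sigma|$.

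On an active pool of level $j$ we have $H_1^*\le2T_j$ by \eqref{eq:avg}. Outside the active pools, $H_1^*\le T_t+L_t^2a_t\le T_t+14L_t^3h$. In both cases, unrolling the recursion bounds the threshold in question by $4^t(h+t+N\sum_i\nu_i)$. As $h\le2N/|\Sigma|$, we obtain
\begin{equation}\label{eq:dominated}
1.03\cdot\frac{H_1^*+H_2^*+2}{N}\le\frac{32L_t^3}{|\Sigma|}+4^{t+1}\sum_j\nu_j .
\end{equation}

\emph{Choice of $z$.} Let $\mu$ be the distribution $(H^*+1)/(N+2|\Sigma|)$ on $\Sigma\times\{1,2\}$. For a function $\kappa:\Z_q\to[0.99,1.01]$, let $z_\kappa$ be the distribution proportional to $\mu(\sigma,c)/\kappa(\varphi(\sigma))$. Then $n^{-2}\le z_\kappa\le1.03\mu$, so the marginal of $z_\kappa$ is spread by \eqref{eq:dominated}.

Let $\kappa'(a)$ be $q$ times the probability that the values of $3r-1$ independent samples from $z_\kappa$ sum to $-a$. By Lemma~\ref{lem:mix}, the continuous map $\kappa\mapsto\kappa'$ sends the cube $[0.99,1.01]^q$ into itself. By Brouwer's theorem it has a fixed point $\kappa$, and we take $z=z_\kappa$. This gives (a).

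Under $P^z_v$, each position of a cover list has distribution proportional to $z(\sigma,c)\kappa(\varphi(\sigma))$, which is $\mu$. The expected histogram is thus $3rn'\mu$ plus a vector of mass $2r$. This gives (b).

\emph{Proof of (c).} Let $P$ be an active pool of level $j$. If $\sigma\in P$ has $R_j(\sigma)>0$, then $H_1^*(\sigma)\ge T_j$. By \eqref{eq:avg}, the average of $H_1^*+1$ over $P$ is at most $T_j/4+1\le T_j/3$. By concavity of the logarithm, $\ln z(\sigma,1)$ exceeds the average of $\ln z(\cdot,1)$ over $P$ by at least $\ln3-\ln\frac{1.01}{0.99}>1$. The same argument applies to color $2$, with $\Sigma$ in place of $P$ and $4h$ in place of $T_j$. So if $X$ is the total excess of the active pools, then
\[z^{-H}\le e^{-X}z^{-H^*}.\]
Let $H_1^\circ$ be the integer histogram obtained by distributing the excess of each active pool as evenly as possible. Then $\|H_1^\circ-H_1^*\|_1\le|\Sigma|$. Applying Lemma~\ref{lem:erase}(b) to each active pool gives
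\[\Lambda_S(H_1)\le e^{X}\Lambda_S(H_1^\circ).\]
Finally, $\Lambda_S(H_1^\circ)\le e^{3\lambda n^{0.6}}\Lambda_S(H_1')$ by Lemma~\ref{lem:erase}(a), and $z^{-H^*}\le n^{4n^{0.6}}z^{-H'}$ because $z\ge n^{-2}$. Multiplying these four inequalities proves (c).
\end{proof}

The \emph{type} of a cover list is the pair in $\Z_q^2$ formed by the sum of its first $r$ values and the sum of its next $r$ values. Call $\boldsymbol\sigma$ \emph{balanced} if every type occurs between $0.9n'/q^2$ and $1.1n'/q^2$ times.

\begin{lemma}\label{lem:balanced}
For all $v$ and $S$, we have $\E_v[\Psi_S\cdot\mathbf 1(\boldsymbol\sigma\text{ is not balanced})]\le n^{-2}\,\E_v\Psi_S$.
\end{lemma}

\begin{proof}
Fix an admissible $H$. Take $H^*$ and $z$ from Lemma~\ref{lem:flatten}, and put $V=C_z\Lambda_S(H_1)z^{-H}$.

By Lemma~\ref{lem:mix}, under $P_v^z$ the probability that a cover list has a given type is within a factor $(1.01/0.99)^3<1.07$ of $q^{-2}$. Since $q=n^{o(1)}$, the Chernoff bound shows that $\boldsymbol\sigma$ is unbalanced with probability at most $e^{-n^{0.8}}$. By \eqref{eq:tilt}, the unbalanced sequences with histogram $H$ have total weight at most $e^{-n^{0.8}}V$.

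We now bound $\E_v\Psi_S$ from below. Under $P_v^z$ the histogram is a sum of $n'+2$ independent vectors, each of Euclidean length at most $3r$, in dimension $2|\Sigma|$. Its expected $\ell_1$ distance from its mean is at most $3r\sqrt{2|\Sigma|(n'+2)}=o(n^{0.6})$. By Lemma~\ref{lem:flatten}(b), it is within $n^{0.6}$ of $H^*$ with probability at least $1/2$.

Any such sequence can be made admissible by recoloring at most $n^{0.6}/2$ positions, and its histogram is then within $2n^{0.6}$ of $H^*$. Each recoloring reduces the probability by a factor of at most $n^2$, and each resulting sequence has at most $(N+1)^{n^{0.6}}$ preimages. So the admissible sequences within $2n^{0.6}$ of $H^*$ have probability at least $e^{-n^{0.7}}$. By \eqref{eq:tilt} and Lemma~\ref{lem:flatten}(c), $\E_v\Psi_S\ge e^{-2n^{0.7}}V$.

Thus the unbalanced sequences with histogram $H$ carry at most a fraction $\exp(2n^{0.7}-n^{0.8})$ of $\E_v\Psi_S$. There are at most $(N+1)^{2|\Sigma|}\le e^{n^{0.2}}$ histograms, and the lemma follows.
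\end{proof}

\begin{lemma}\label{lem:base}
In the base protocol, a swap changes the probability of every transcript by a factor of at most $3/2$. The same holds for the union of the messages of any set of at least $n/10$ users that includes the two users involved.
\end{lemma}

\begin{proof}
Let $v,v'\in\Z_q^2$ have the same sum, and let $Y_v$ count the cover lists of type $v$. Fix a cover list, and exchange its first $2r$ symbols with the two input lists. This is a bijection from the sequences with inputs $v$ in which that list has type $v'$ to the sequences with inputs $v'$ in which it has type $v$. It preserves $\Psi_S$, which is symmetric. It also preserves probabilities, since $P_v$ and $P_{v'}$ are uniform on sets of the same size. Summing over the cover lists gives
\[\E_v[\Psi_SY_{v'}]=\E_{v'}[\Psi_SY_v].\]
By Lemma~\ref{lem:balanced}, the left side is at least $0.9(1-n^{-2})n'q^{-2}\,\E_v\Psi_S$, and the right side is at most $(1.1q^{-2}+n^{-2})n'\,\E_{v'}\Psi_S$. Hence $\E_v\Psi_S\le1.3\,\E_{v'}\Psi_S$ for every $S$.

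By Lemma~\ref{lem:repeat}, the messages of the two input lists and the cover lists have likelihood ratio at most $1.3/0.99<3/2$. The messages of the other input lists are independent of these and are not affected by the swap. Adding them is post-processing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
By the prime number theorem, the allowed interval for $q$ contains more than $150p$ primes. Let $Q$ be the product of $150p$ of them, so that $n^3\le Q\le n^4$. Let $J=\lceil\log(600p/\eta)\rceil\geq2$. For each prime $q$ dividing $Q$, each user splits its input modulo $q$ into $J$ uniform additive shares. Each share goes through its own copy of the base protocol, and every message is marked with the name of its copy. The analyzer adds the outputs for each prime and applies the Chinese remainder theorem.

A user sends $150p\cdot J\cdot4rM=2^{O(t)}\log(2/\eta)$ messages of $O(M\log n)$ bits. The inputs of any one copy are independent and uniform, whatever the true inputs are. By Lemma~\ref{lem:decode}, the error probability is at most $150pJn^{-4}\le n^{-3}$.

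For privacy, fix a transcript and a prime $q$, and consider a swap between users $1$ and $2$. Condition on the shares of all other users and, in each copy, on the sum of the shares of users $1$ and $2$. The swap does not affect the distribution of these quantities. Given them, the shares $s_1,\dots,s_J$ of user $1$ are uniform subject to $\sum_is_i=v_1$.

Let $g_i(s_i)$ be the conditional probability of the messages of copy $i$. By Lemma~\ref{lem:base}, we can write $g_i=\bar g_i(1+\beta_i)$, where $\bar g_i$ is a constant and the function $\beta_i$ has mean zero and satisfies $|\beta_i|\le1/2$. Any $J-1$ of the shares are independent and uniform, so
\[\E\prod_ig_i(s_i)=\Big(1+\E\prod_i\beta_i(s_i)\Big)\prod_i\bar g_i .\]
The likelihood ratio for this prime is therefore at most $(1+2^{-J})/(1-2^{-J})\le\exp(4\cdot2^{-J})$. The product over all primes is at most $e^\eta$.
\end{proof}

\subsection{Analysis of Privacy under Single-User Changes}\label{sec:single}

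The users now add noise whose total is a discrete Laplace variable. Theorem~\ref{thm:swap} charges for each swap, so we must also show that few users contribute noise.

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
If $\eps<1/n$, the analyzer can simply output $0$. Otherwise set
\[\Delta=\lceil n^{3/2}\rceil,\qquad\eps'=\eps\Big(1-\frac1{\ln n}\Big),\qquad\rho=e^{-\eps'/\Delta},\qquad\eta=\frac{\eps}{40\ln^2n}.\]
User $i$ computes $\bar x_i=\lfloor\Delta x_i\rfloor$ and draws independent negative binomial variables $G_i,G_i'$ with generating function $s\mapsto\big(\frac{1-\rho}{1-\rho s}\big)^{1/n}$. It runs the protocol of Theorem~\ref{thm:swap} on $\bar x_i+G_i-G_i'$ modulo $Q$. The analyzer takes the representative of the sum in $(-Q/2,Q/2]$, divides it by $\Delta$, and clips the result to $[0,n]$. The communication bounds follow from Theorem~\ref{thm:swap}.

\emph{Accuracy.} The totals $G=\sum_iG_i$ and $G'=\sum_iG_i'$ are geometric. So $\Pr[G-G'=s]$ is proportional to $\rho^{|s|}$, and $G-G'$ has variance at most $2(\Delta/\eps')^2$. Rounding adds error at most $n/\Delta=o(1)$. The sum wraps around with probability $e^{-\Omega(\sqrt n)}$, and decoding fails with probability at most $n^{-3}$. In these cases the error is at most $n$. The mean squared error is thus at most $(2+o(1))/\eps^2$.

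\emph{Privacy.} Let $D$ be the number of nonzero variables among the $G_i$ and $G_i'$. Given $G$, the vector $(G_i)$ is distributed as the counts of $G$ draws from a P\'olya urn with $n$ colors, each of initial weight $1/n$. Whatever the earlier draws, draw $j$ shows a new color with probability at most $1/j$. The same holds for $(G_i')$. Since $e^\eta-1\le2\eta$,
\[\E[e^{\eta D}\mid G,G']\le\prod_{j\le G}\Big(1+\frac{2\eta}j\Big)\prod_{j\le G'}\Big(1+\frac{2\eta}j\Big)\le\big(e(1+G+G')\big)^{4\eta}.\]
The geometric distribution is memoryless and $\rho^Q\le1/2$. So given their residues modulo $Q$, each of $G$ and $G'$ has expectation at most $2Q$. Jensen's inequality now gives, for every $s\in\Z_Q$,
\begin{equation}\label{eq:few}
\E[e^{\eta D}\mid G-G'\equiv s]\le n^{20\eta},\qquad\E[e^{-\eta D}\mid G-G'\equiv s]\ge n^{-20\eta}.
\end{equation}

Suppose that user $1$ changes its input. Fix a transcript, and let $\Phi(a)$ be its probability when the protocol of Theorem~\ref{thm:swap} is run on $(a,\bar x_2,\dots,\bar x_n)$. At most $D$ swaps move all the noise to user $1$. By Theorem~\ref{thm:swap} and \eqref{eq:few}, the probability of the transcript is within a factor $n^{20\eta}$ of
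\[\sum_{s\in\Z_Q}\Pr[G-G'\equiv s]\ \Phi(\bar x_1+s).\]
Changing $\bar x_1$ by at most $\Delta$ changes this sum by a factor of at most $\rho^{-\Delta}=e^{\eps'}$. The total privacy loss is at most $\eps'+40\eta\ln n=\eps$.
\end{proof}

\subsection{Resilience Against Colluding Users}

Suppose that some users share everything they know with the analyzer and send arbitrary messages, chosen independently of the honest users' coins.

\begin{corollary}
The privacy guarantee of Theorem~\ref{thm:swap} holds for swaps between honest users as long as at least $n/10$ users are honest. Theorem~\ref{thm:dp} holds with privacy against such coalitions, and with mean squared error at most $(20+o(1))/\eps^2$ when all users follow the protocol.
\end{corollary}

\begin{proof}
The view of the coalition is a post-processing of the union of the honest users' messages. Lemma~\ref{lem:base} applies to this union, so the proof of Theorem~\ref{thm:swap} is unchanged.

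For Theorem~\ref{thm:dp}, let $n_0=\lceil n/10\rceil$ and use the exponent $1/n_0$ in place of $1/n$ in the noise distribution. This multiplies the variance by at most $10$, and wrapping around still has probability $e^{-\Omega(\sqrt n)}$. Choose $n_0$ honest users, including the one whose input changes, and condition on the noise of all other users. The noise totals of the chosen users are geometric, so the privacy proof applies as before.
\end{proof}

\subsection{Lower Bound for Additive Analyzers}

\begin{definition}\label{def:additive}
A protocol for summing bits is \emph{additive with error $\alpha$} if there are a real function $\psi$ on messages and real numbers $\psi_0$ and $Q\ge n$ with the following property. Whenever $n/4\le\sum_ix_i\le3n/4$, with probability at least $0.99$ the number $\psi_0+\sum_y\psi(y)-\sum_ix_i$ is within $\alpha$ of a multiple of $Q$. Here $y$ ranges over the transcript.
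\end{definition}

This covers sums over the reals and modular sums, with or without a final clipping step.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $c\le1/2$. Let $\alpha=n^{1/2-c}$, and suppose that a user sends at most $m$ messages. Let $Y_x$ be the sum of $\psi$ over the messages of a user with input $x$.

\emph{Accuracy separates the two inputs.} Choose a multiple $\theta$ of $2\pi/Q$ in $[\frac1{200\alpha},\frac1{100\alpha}]$, and let $\phi_x=\E e^{\ii\theta(Y_x-x)}$. By accuracy,
\[|e^{\ii\theta\psi_0}\phi_0^{n-j}\phi_1^j-1|\le0.03\qquad\text{for all integers } j\in[n/4,3n/4].\]
Taking absolute values gives $|\phi_x|\ge1-1/n$. The argument of the product stays within $0.04$ of $0$ as $j$ runs through its range, so $|\arg(\phi_1/\phi_0)|\le1/n$.

Let $\ell=O(\alpha)$ be the integer nearest to $\pi/\theta$. Since $1-\cos(\ell X)\le\ell^2(1-\cos X)$,
\[\E\big[1-\cos\big(\ell\theta(Y_x-x)-\ell\arg\phi_x\big)\big]\le\ell^2/n .\]
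Let $s_x\in[0,m]$ be the sum of the fractional parts of $\ell\theta\psi(y)/(2\pi)$ over the user's messages. Put $c_0=\ell\arg(\phi_0)/(2\pi)$, and let $A_x$ be the set of reals within $1/8$ of $c_0+x/2$ modulo $1$. By Markov's inequality, $s_x\notin A_x$ with probability at most $\beta=O(\alpha^2/n)$.

\emph{Privacy limits the separation.} As in~\cite{ggk}, we compare moment generating functions. For real $u$ let
\[h_x(u)=\E e^{256(2us_x-u^2)}=\E\big[e^{256s_x^2}e^{-256(u-s_x)^2}\big].\]
The sum of the variables $s$ over all users is a function of the transcript, and its moment generating function factors over the users. Pure privacy therefore implies $e^{-1}h_0\le h_1\le eh_0$ everywhere.

Let $h_0$ attain its maximum $h^*$ at $u^*$. Then $h^*\ge h_0(0)=1$. The sets $A_0$ and $A_1$ are at distance $1/4$, so $u^*$ is at distance at least $1/8$ from $A_x$ for some $x$. For $s\in A_x$, moving $u^*$ a distance $1/8$ towards $s$ multiplies $e^{-256(u^*-s)^2}$ by at least $e^4$. Hence
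\[e^{-1}h^*\le h_x(u^*)\le\beta e^{256m^2}+e^{-4}\big(h_x(u^*-\tfrac18)+h_x(u^*+\tfrac18)\big)\le\beta e^{256m^2}+2e^{-3}h^*.\]
It follows that $\beta e^{256m^2}\ge1/4$. Since $\beta=O(n^{-2c})$, we get $m=\Omega(\sqrt{\log n})$.
\end{proof}

\section{Conclusion and Open Problems}

For constant $\eps$, the shuffled model attains the accuracy of the Laplace mechanism, with pure privacy, using $(\log n)^{o(1)}$ messages per user. Additive analyzers cannot do this, so the best way to compute a private sum is not always to add up the messages.

The main remaining question is whether a constant number of messages suffices. For general analyzers and messages of unrestricted length, we know only that one message is not enough~\cite{bc}. It would also be valuable to replace our random codebooks by explicit ones that can be encoded and decoded in polynomial time.

\end{document}
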